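# Source Data Suffice for Kernel Regression under Unbounded Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider kernel regression when the likelihood ratio between the target and the source distributions is unbounded. For ratios with a bounded second moment, the near-optimal estimator of Ma, Pathak and Wainwright (2023) reweights the data by the true ratio. Its guarantee requires uniformly bounded eigenfunctions and loses a factor $\log^3 n$ in the sample size. We show that the minimax rate is attained, with no logarithmic loss, by an estimator that uses neither the ratio nor any target data. The estimator successively clips unweighted ridge predictions along a geometric sequence of penalties. We also show that every single penalty is polynomially suboptimal, and that the eigenfunction condition cannot be dropped. More generally, we give upper and lower bounds for every distribution of the likelihood ratio. They match up to one logarithm and determine the minimax exponent under every moment condition.

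## 1 Introduction

Under *covariate shift*, a regression function is learned from covariates drawn from a source distribution $P$ and evaluated under a target distribution $Q$. The standard correction weights each observation by the likelihood ratio $\rho=dQ/dP$ (Shimodaira, 2000). This ratio is rarely known, and it can be unbounded even when $P$ and $Q$ are two Gaussians.

The basic minimax theory for regression in a reproducing kernel Hilbert space is due to Ma et al. (2023). When $\rho$ is bounded, they show that unweighted kernel ridge regression (KRR) is nearly optimal. When only $\mathbb E_P\rho^2\le V$ is assumed, they turn to KRR weighted by a truncation of $\rho$. For eigenvalues $\mu_j\lesssim j^{-2\alpha}$ and uniformly bounded eigenfunctions, its error is of order $(V\log^3 n/n)^{2\alpha/(2\alpha+1)}$, which is optimal up to the logarithms. Three questions remain for unbounded ratios. Must the learner know $\rho$? Is unweighted KRR really worse? Can the condition on the eigenfunctions be removed?

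This paper answers all three. A test point $x$ calls for a ridge penalty inversely proportional to $\rho(x)$, and we show that a clipping rule performs as well as this choice without knowing $\rho$. Our risk bound depends on **(i)** the average and the maximal leverage under the target and **(ii)** the upper quantiles of $\rho$ (Theorem 3.1). It comes with a nearly matching lower bound for every pair $(P,Q)$ with nonatomic target. Our conclusions are as follows.

- **Neither the ratio nor target data are needed.** In the setting above, a source-only estimator attains the exact rate $(V/n)^{2\alpha/(2\alpha+1)}$. It is also optimal for every regular spectrum. It is tuned only through the scalar parameters of the problem class. A version that does not know these parameters loses one logarithm, and this loss is unavoidable in general.
- **Unweighted KRR is polynomially suboptimal.** Its worst-case rate under the best penalty is exactly $n^{-4\alpha^2/(4\alpha^2+2\alpha+1)}$. For $\alpha=1$ this is $n^{-4/7}$ instead of $n^{-2/3}$. The lower bound also covers gradient descent and principal component regression.
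- **The eigenfunction condition cannot be removed.** Without it, the worst-case rate is $\sqrt{V/n}$ up to a logarithm, however fast the eigenvalues decay. It can be replaced by a bound on the maximal leverage, and we find the resulting minimax exponent for every moment of $\rho$.

**Notation.** The relations $\lesssim,\gtrsim,\asymp$ hide positive constants, which are absolute unless a dependence is stated. We write $\|f\|_Q^2=\mathbb E_Qf(x)^2$ and $u_+=\max\{u,0\}$. Matrix notation is used for operators on a Hilbert space: $\preceq$ is the positive semidefinite (PSD) order, and $\mathbf A+t$ means $\mathbf A+t\mathbf I$. The point of an interval $I$ nearest to $u$ is $\Pi_I(u)$.

### 1.1 Additional Related Work

**Learning with Target Information.** Importance weighting with unbounded ratios is also studied by Cortes et al. (2010), Gogolashvili et al. (2023) and Feng et al. (2023). The last work gives a slower upper bound for the unweighted estimator, but we know of no earlier matching lower bound. Xu et al. (2025) and Liu et al. (2026) estimate unbounded ratios from samples. Wang (2023) uses unlabeled target data to select one ridge penalty. Lei et al. (2021) and Pathak et al. (2024) obtain minimax estimators that depend on the target covariance. Our estimator uses none of this information.

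**Learning from Source Data Alone.** Ge et al. (2024) prove that maximum likelihood is optimal in well-specified parametric models once the sample is large enough. Theorem 4.1 shows that the analogous statement for KRR fails. Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026) treat Lipschitz and Hölder classes, where the local geometry of the domain is available. A general kernel has no such geometry, and Lemma C.3 takes its place. Wu et al. (2022) bound the error of source-trained SGD in the PSD order, so that the target enters only in the last step. We treat the variance of ridge regression in the same way.

**Pointwise Adaptation.** Our clipping rule is a variant of Lepski's method (Lepski, 1990; Lepski et al., 1997) and of the intersection of confidence intervals (Goldenshluger and Nemirovski, 1997). Level-dependent thresholds were used to remove logarithms by Delyon and Juditsky (1996). Our bias analysis adapts the leave-one-out argument of Mourtada and Rosasco (2022).

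## 2 Problem Setup

**Kernel Regression under Covariate Shift.** The kernel is given by a known measurable feature map $\phi$ from the covariate space to a separable Hilbert space. We observe $n\ge2$ i.i.d. pairs with $x_i\sim P$ and $y_i=f^*(x_i)+\epsilon_i$. The target $Q$ has density $\rho$ with respect to $P$. Note that $\mathbb E_Q\rho=\mathbb E_P\rho^2=1+\chi^2(Q\|P)$. An estimator is measured by
$$\mathrm{Risk}(\hat f):=\mathbb E\|\hat f-f^*\|_Q^2 .$$

**Assumption 2.1** (Model conditions). We have $\|\phi(x)\|\le1$ for all $x$, and $f^*=\langle\mathbf w^*,\phi\rangle$ with $\|\mathbf w^*\|\le1$. For a known $\sigma\ge1$, the noise satisfies $\mathbb E[e^{s\epsilon_i}\mid x_i]\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.

This assumption is in force throughout. Up to rescaling, it is the regime of Theorem 4 of Ma et al. (2023). Our lower bounds use independent Gaussian noise of variance $\sigma^2$.

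**Effective Dimension.** Let $\mathbf G:=\mathbb E_P\phi\phi^\top$ and $\mathbf H:=\mathbb E_Q\phi\phi^\top$. The average and the maximal target leverage are
$$\mathcal N(\lambda):=\mathbb E_Q\,\phi^\top(\mathbf H+\lambda)^{-1}\phi,\qquad \mathcal N_\infty(\lambda):=\operatorname*{ess\,sup}_{Q}\ \phi^\top(\mathbf H+\lambda)^{-1}\phi .$$
Both are nonincreasing, and $\mathcal N(\lambda)\le\mathcal N_\infty(\lambda)\le1/\lambda$. The tail and the upper quantiles of the ratio are
$$m(B):=Q(\rho>B),\qquad \rho^*(u):=\inf\{B\ge0:m(B)\le u\}.$$

**Definition 2.2.** A triple $(\lambda,D,D_\infty)$ with $\lambda>0$ is *admissible* if $D$ is an integer, $1\le D\le D_\infty$, $\mathcal N(\lambda)\le D$ and $\mathcal N_\infty(\lambda)\le D_\infty$. Its *effective dimension* is
$$D_{\rm eff}:=\sum_{i=1}^D\rho^*\Big(\frac{i}{2D_\infty}\Big).$$

An admissible triple stays admissible when $\lambda$ is increased.

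**The Clipped Ridge Path.** Write $\phi_i=\phi(x_i)$ and $\hat{\mathbf G}=\frac1n\sum_i\phi_i\phi_i^\top$. Unweighted KRR with penalty $t$ is
$$\hat f_t(x):=\phi(x)^\top(\hat{\mathbf G}+t)^{-1}\frac1n\sum_{i=1}^ny_i\phi_i .$$
Take penalties $t_k=t_02^{-k}$ and widths $\omega_k(x)\ge0$ for $k=0,\dots,K$. Starting from $g_{-1}=0$, set
$$g_k(x)=\Pi_{[\hat f_{t_k}(x)-\omega_k(x),\ \hat f_{t_k}(x)+\omega_k(x)]}\big(g_{k-1}(x)\big),\qquad \hat f=\Pi_{[-1,1]}(g_K).\tag{CLIP}$$
Thus a prediction is changed only when a less regularized fit disagrees with it by more than the allowed width.

**Additional Notation.** The population and empirical source leverages are
$$\ell_t(x):=\phi(x)^\top(\mathbf G+t)^{-1}\phi(x),\qquad \hat\ell_t(x):=\phi(x)^\top(\hat{\mathbf G}+t)^{-1}\phi(x).$$

## 3 Main Results

**An Upper Bound.** Our first result concerns a single estimator that serves all targets.

**Theorem 3.1** (upper bound). *Run (CLIP) with*
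$$K=\lceil\log_2n\rceil,\qquad t_k=\frac{2^{K-k}}n,\qquad \omega_k^2(x)=\frac{2\sigma^2\log n}{n}\,\hat\ell_{t_k}(x).$$
*Then for every pair $(P,Q)$ and every admissible triple,*
$$\mathrm{Risk}(\hat f)\lesssim\lambda+\frac{\sigma^2D_{\rm eff}\log n}{n}.$$

Without a shift, $D_{\rm eff}=D$. If $\rho\le B$, then $D_{\rm eff}\le BD$, which recovers the known bound for bounded ratios. If $\mathbb E_Q\rho^r\le V^r$ for some $r>0$, then Lemma B.1 gives
$$D_{\rm eff}\le C_rVD_r,\qquad\text{where }D_r:=D_\infty^{1/r}D^{(1-1/r)_+}.\tag{1}$$
The bounded second moment condition is the case $r=1$.

The proof compares $\hat f(x)$ with KRR at penalty about $\lambda/\rho(x)$. The squared biases of these fits add up to $O(\lambda)$ over all level sets of $\rho$. The difficulty is the variance, since $\rho(x)$ alone does not control the source leverage at $x$. We show that it does so in distribution: for all $B,t>0$,
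$$Q\big(\ell_t>4B\,\mathcal N_\infty(Bt)\big)\le2\,Q(\rho>B).$$

**A Lower Bound.** The dependence on the shift cannot be improved, even if $P$ and $Q$ are known.

**Theorem 3.2** (lower bound). *Fix any pair $(P,Q)$ with $Q$ nonatomic. Let $D\ge1$ be an integer with $D\le D_\infty\le1/(2\lambda)$. There is a feature map for which $(\lambda,D,D_\infty)$ is admissible and*
$$\inf_{\tilde f}\sup_{\|\mathbf w^*\|\le1}\mathrm{Risk}(\tilde f)\ge\frac1{16}\min\Big\{\lambda,\frac{\sigma^2D_{\rm eff}}n\Big\}.$$
*The infimum includes estimators that know $P$ and $Q$.*

So for each such pair, in the worst case over kernels with the given leverage bounds, risk of order $\lambda$ takes $\sigma^2D_{\rm eff}/\lambda$ samples, up to one logarithm.

**Removing the Logarithm.** Under a moment condition, deterministic widths give a sharper bound.

**Theorem 3.3** (upper bound without logarithms). *Let $\mathbb E_Q\rho^r\le V^r$ with $0<r<\infty$. Let $(\lambda,D,D_\infty)$ be admissible with $n\lambda\ge2^{1+1/r}\sigma^2VD_r$. If $r\le1$, suppose also that for some $a\in[0,1)$,*
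$$\mathcal N_\infty(\lambda/B)\le B^aD_\infty\quad\text{for all }B\ge1.\tag{2}$$
*Run (CLIP) with*
$$K=\Big\lfloor\log_2\frac{n\lambda}{\sigma^2V}\Big\rfloor,\qquad t_k=\frac{\lambda}{V2^k},\qquad\omega_k^2=\lambda2^{kr}.$$
*Then $\mathrm{Risk}(\hat f)\le C\lambda$, where $C$ depends only on $r$ and $a$.*

**Implication for Bounded Second Moments.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf H$, and let $\psi_j$ be the corresponding kernel eigenfunctions, orthonormal in $L^2(Q)$. Put $d(\lambda)=\min\{j\ge1:\mu_j\le\lambda\}$. As in Ma et al. (2023), the spectrum is *regular* if $\sum_{j>d(\lambda)}\mu_j\le c_0\lambda d(\lambda)$ for all $\lambda>0$. Finite rank, polynomial decay and exponential decay are examples.

**Corollary 3.4** (Learning without the ratio). *Suppose that $\mathbb E_P\rho^2\le V$, the spectrum is regular, and $\sup_j\|\psi_j\|_\infty\le c_1$. For every $\lambda_0>0$, the estimator of Theorem 3.3, with $r=1$ and a suitable $\lambda$, satisfies*
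$$\mathrm{Risk}(\hat f)\le C(c_0,c_1)\Big(\lambda_0+\frac{\sigma^2Vd(\lambda_0)}n\Big).$$

Theorem 2 of Ma et al. (2023) gives, for every regular spectrum, a pair with $\rho\le V$ whose minimax risk is $\gtrsim\inf_{\lambda_0}\{\lambda_0+\sigma^2Vd(\lambda_0)/n\}$. Corollary 3.4 matches this up to constants. The rate is $\sigma^2Vd/n$ for rank $d$, and $(\sigma^2V/n)^{2\alpha/(2\alpha+1)}$ for $\mu_j\asymp j^{-2\alpha}$.

**Implication for General Moments.** For $0<p\le a\le1$, let $\mathcal C(p,a,r,V)$ consist of all $(\phi,P,Q)$ such that
$$\mathbb E_Q\rho^r\le V^r,\qquad\mathcal N(\lambda)\le\lambda^{-p},\qquad\mathcal N_\infty(\lambda)\le\lambda^{-a}\qquad\text{for all }0<\lambda\le1.$$
Here $a$ plays the role of the embedding exponent of Fischer and Steinwart (2020). Bounded eigenfunctions give $a=p$ up to constants, while $a=1$ imposes no condition.

**Corollary 3.5** (Minimax rates). *Let $V^r\ge2$, let $\sigma^2V/n$ be sufficiently small, and put*
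$$\nu:=\frac ar+p\Big(1-\frac1r\Big)_+,\qquad\lambda_n:=\Big(\frac{\sigma^2V}n\Big)^{1/(1+\nu)}.$$
*With constants depending only on $(p,a,r)$, the following hold.*

1. *Some member of $\mathcal C$ has minimax risk $\gtrsim\lambda_n$, even when $P$ and $Q$ are known.*
2. *If $a<1$ or $r>1$, then (CLIP) attains risk $\lesssim\lambda_n$ on all of $\mathcal C$.*
3. *In every case, the estimator of Theorem 3.1 has risk $\lesssim\lambda_n(\log n)^{1/(1+\nu)}$ on all of $\mathcal C$.*

There is a transition exactly at the second moment of $\rho$ under $P$. For $r\le1$, the exponent does not depend on the eigenvalue parameter $p$.

## 4 Discussions

**The Limitation of a Single Penalty.** A *monotone spectral estimator* is $\hat f_F=\langle\hat{\mathbf w}_F,\phi\rangle$, where
$$\hat{\mathbf w}_F=\hat{\mathbf G}^{\dagger}F(\hat{\mathbf G})\,\frac1n\sum_iy_i\phi_i .$$
Here $\dagger$ is the pseudoinverse, and $F:[0,\infty)\to[0,1]$ is nondecreasing with $F(0)=0$. The filter $F$ is deterministic, but it may depend on $n$, $P$, $Q$ and $\mathbf w^*$. This class contains KRR, gradient descent with stepsize at most one, and principal component regression with an eigenvalue threshold.

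**Theorem 4.1** (Exact rate of unweighted KRR). *Let $\alpha>1/2$, $p=1/(2\alpha)$ and $\sigma=1$. Consider instances with $\mathbb E_P\rho^2\le2$, $\|\psi_j\|_\infty\le1$ and $\mu_j\asymp j^{-2\alpha}$. For large $n$, with constants depending only on the spectrum, the following hold.*

1. *On some such instance, every monotone spectral estimator has risk $\gtrsim n^{-1/(1+p+p^2)}$.*
2. *On every such instance, KRR with a suitable penalty has risk $\lesssim n^{-1/(1+p+p^2)}$.*

On the same instances, (CLIP) attains $n^{-1/(1+p)}$. The hard instance has one small region that the source covers poorly. A penalty small enough to learn there fits too much noise everywhere else.

**The Limitation of Eigenvalue Decay.** For $r=a=1$, Corollary 3.5 gives the lower bound $\sqrt{\sigma^2V/n}$, and its proof uses a kernel of rank one. That kernel varies with $n$. Nearly the same rate occurs on one fixed instance.

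**Example 4.2** (Unbounded eigenfunctions). On $\{0,1,2,\dots\}$, let $Q(k)=2^{-k}k^{-2}$ and $P(k)=4^{-k}k^{-2}$ for $k\ge1$, with the remaining mass at $0$. Let $\phi(k)=\mathbf e_k$, $\phi(0)=0$ and $\sigma=1$. Then $\mathbb E_P\rho^2\le3$, and the eigenvalues $\mu_k=Q(k)$ decay exponentially. Nevertheless, the minimax risk is $\gtrsim1/(\sqrt n\log n)$. With bounded eigenfunctions, the same spectrum would give $O(\log n/n)$.

**The Price of Serving All Targets.** No estimator that ignores the target satisfies Theorem 3.1 with $o(\log n)$ in place of $\log n$. The reason is the superefficiency phenomenon of Brown and Low (1996).

**Example 4.3** (The logarithm is necessary). Let $P$ be uniform on $d=\lceil n^{3/4}\rceil$ points, with $\phi(i)=\mathbf e_i$ and $\sigma=1$. For $Q=P$, one can make $\lambda+D_{\rm eff}/n\lesssim n^{-1/2}$. For a point mass $Q$, one can make it $\lesssim d/n$. For large $n$, however, any estimator with $\mathbb E\|\tilde f\|_P^2\le n^{-1/3}$ at $f^*=0$ has risk $\gtrsim d\log n/n$ for some point mass and some $\mathbf w^*$.

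## 5 Concluding Remarks

Under a bounded second moment, unweighted ridge fits contain all the information needed for minimax optimal prediction, provided the penalty may vary with the test point. The attainable rate is governed by the maximal leverage and not by the eigenvalues alone. Some questions remain.

**The Boundary Case.** When $a=1$ and $r\le1$, we determine the exponent but leave a logarithmic gap. We do not know whether a source-only estimator can close it.

**Small Noise and Misspecification.** Our upper bounds remain valid when the noise is much smaller than the signal, but they do not improve in that regime. They also require a well-specified model.

## Appendix A. A Comparison of the Estimators

The table assumes bounded eigenfunctions, $\mu_j\asymp j^{-1/p}$, $\mathbb E_P\rho^2\le2$ and $\sigma=1$.

| Estimator | Target information | Worst-case rate |
|---|---|---|
| Truncated weighted KRR (Ma et al., 2023) | the ratio $\rho$ and class parameters | $O((\log^3n/n)^{1/(1+p)})$ |
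| Unweighted KRR (Theorem 4.1) | the best penalty | $\Theta(n^{-1/(1+p+p^2)})$ |
| (CLIP), Theorem 3.1 | none | $O((\log n/n)^{1/(1+p)})$ |
| (CLIP), Theorem 3.3 | class parameters | $O(n^{-1/(1+p)})$ |
| Any estimator | $P$ and $Q$ | $\Omega(n^{-1/(1+p)})$ |

## Appendix B. Preliminaries

Below, $\mathbb E$ averages over the sample and $\mathbb E_Q$ over the test point.

**Lemma B.1** (Effective dimension). *Let $B_\star=\rho^*(1/(2D_\infty))$. Then $D_\infty m(B_\star)\le1/2$, and each of*
$$\frac D2,\qquad B_\star,\qquad\int_0^{B_\star}\min\{D,D_\infty m(B)\}\,dB$$
*is at most $D_{\rm eff}$. Moreover, (1) holds.*

*Proof.* Since $m$ is right-continuous, $\rho^*(u)>B$ if and only if $m(B)>u$. This gives the first claim. Since $Q(\rho\le B)\le B$, we have $\rho^*(1/2)\ge1/2$. So every term of $D_{\rm eff}$ is at least $1/2$, and the first term is $B_\star$. Next,
$$D_{\rm eff}=\int_0^\infty\#\{1\le i\le D:\ i<2D_\infty m(B)\}\,dB.$$
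For $B<B_\star$ we have $2D_\infty m(B)>1$. At least $y/2$ positive integers are smaller than any $y>1$, which proves the integral bound.

For $r\ne1$, (1) follows by summing Markov's inequality $\rho^*(u)\le Vu^{-1/r}$. For $r=1$, monotonicity gives $D_{\rm eff}\le2D_\infty\int_0^1\rho^*(u)\,du\le2D_\infty V$. ∎

The ridge error splits as $\hat f_t-f^*=\zeta_t-b_t$, where
$$b_t(x)=t\,\phi(x)^\top(\hat{\mathbf G}+t)^{-1}\mathbf w^*,\qquad\zeta_t(x)=\frac1n\sum_i\epsilon_i\,\phi(x)^\top(\hat{\mathbf G}+t)^{-1}\phi_i .$$
Fix an admissible triple and put $B_k=\lambda/t_k$. Suppose that
$$t_K\ge1/n\qquad\text{and}\qquad D_\infty m(B_J)\le1/2\ \text{ for a chosen index }J\le K.\tag{3}$$
Let $j(x)$ be the least $k\le J$ with $\rho(x)\le B_k$, and let $j(x)=J$ if there is none. This index does not depend on the sample and is used only in the analysis.

**Lemma B.2** (Error decomposition). *The output of (CLIP) satisfies $\mathrm{Risk}(\hat f)\le12\,\mathrm{Width}+3\,\mathrm{Noise}+3\,\mathrm{Bias}$, where*
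$$\mathrm{Width}=\mathbb E\,\mathbb E_Q\,\omega_{j(x)}^2,\qquad\mathrm{Noise}=\mathbb E\,\mathbb E_Q\sum_{k\ge j(x)}(|\zeta_{t_k}|-\omega_k)_+^2,\qquad\mathrm{Bias}=\mathbb E\,\mathbb E_Q\max_{k\ge j(x)}b_{t_k}^2 .$$

*Proof.* Fix $x$. Let $e_k=(|\hat f_{t_k}-f^*|-\omega_k)_+$ be the distance from $f^*$ to the $k$th interval. Since $g_j$ lies in the $j$th interval, $|g_j-f^*|\le2\omega_j+e_j$.

Each later projection either does not increase the distance to $f^*$, or lands on the point of the interval nearest to $f^*$. Hence $|g_k-f^*|\le\max\{|g_{k-1}-f^*|,e_k\}$. The final projection cannot increase the error, because $|f^*|\le1$. Therefore
$$|\hat f-f^*|\le2\omega_j+\max_{k\ge j}e_k .$$
Now use $e_k\le|b_{t_k}|+(|\zeta_{t_k}|-\omega_k)_+$, take $j=j(x)$, and square. ∎

**Lemma B.3** (Covariance concentration). *If $8/n\le\tau\le\|\mathbf G\|$, then*
$$\tfrac12(\mathbf G+\tau)\preceq\hat{\mathbf G}+\tau\preceq\tfrac32(\mathbf G+\tau)$$
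*except with probability $\lesssim\tau^{-1}e^{-n\tau/10}$.*

*Proof.* We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Chapter 7; see Minsker, 2017, for Hilbert spaces). It concerns independent centered self-adjoint $\mathbf Z_i$ with $\|\mathbf Z_i\|\le U$ and $\sum_i\mathbb E\mathbf Z_i^2\preceq\mathbf\Sigma$. For $u\ge\|\mathbf\Sigma\|^{1/2}+U/3$, it states that
$$\Pr\Big(\Big\|\sum_i\mathbf Z_i\Big\|>u\Big)\lesssim\frac{\operatorname{tr}\mathbf\Sigma}{\|\mathbf\Sigma\|}\exp\Big(-\frac{u^2/2}{\|\mathbf\Sigma\|+Uu/3}\Big).$$
Take $\mathbf Z_i=(\mathbf G+\tau)^{-1/2}(\phi_i\phi_i^\top-\mathbf G)(\mathbf G+\tau)^{-1/2}$, $U=1/\tau$, $\mathbf\Sigma=\frac n\tau\mathbf G(\mathbf G+\tau)^{-1}$ and $u=n/2$. The claim follows from $n/(2\tau)\le\|\mathbf\Sigma\|\le n/\tau$ and $\operatorname{tr}\mathbf\Sigma\le n/\tau^2$. ∎

## Appendix C. Variance Error Analysis

### C.1 Bounds at a Fixed Test Point

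**Lemma C.1.** *Let $s^2=\sigma^2\hat\ell_t(x)/n$. Conditionally on the covariates, for every $\omega\ge0$,*
$$\mathbb E(|\zeta_t(x)|-\omega)_+^2\le4s^2e^{-\omega^2/(2s^2)}.$$

*Proof.* Since $(\hat{\mathbf G}+t)^{-1}\hat{\mathbf G}(\hat{\mathbf G}+t)^{-1}\preceq(\hat{\mathbf G}+t)^{-1}$, the variable $\zeta_t(x)$ is sub-Gaussian with variance proxy $s^2$. If $s=0$, both sides are zero. Otherwise the left side is at most $\int_0^\infty4u\,e^{-(\omega+u)^2/(2s^2)}du$, and $(\omega+u)^2\ge\omega^2+u^2$. ∎

Versions of the first claim below appear in Mourtada and Rosasco (2022) and Pathak et al. (2024).

**Lemma C.2.** *If $t\ge1/n$, then $\mathbb E\hat\ell_t(x)\le2\ell_t(x)$. Moreover, $\mathbb E\hat\ell_t(x)^M\le C_M\ell_t(x)^M$ for every integer $M\ge1$.*

*Proof.* Write $\ell=\ell_t(x)$, $\mathbf v=(\mathbf G+t)^{-1}\phi(x)$ and $\mathbf\Delta=\hat{\mathbf G}-\mathbf G$. Then $\ell=\mathbf v^\top\mathbf G\mathbf v+t\|\mathbf v\|^2$. Applying the resolvent identity twice gives
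$$\hat\ell_t(x)=\ell-\mathbf v^\top\mathbf\Delta\mathbf v+\mathbf v^\top\mathbf\Delta(\hat{\mathbf G}+t)^{-1}\mathbf\Delta\mathbf v\le\ell-\mathbf v^\top\mathbf\Delta\mathbf v+\frac1n\Big\|\sum_i\xi_i\Big\|^2,$$
where $\xi_i=(\phi_i\phi_i^\top-\mathbf G)\mathbf v$. These vectors are independent and centered, with $\mathbb E\|\xi_i\|^2\le\ell$ and $\|\xi_i\|^2\le4\|\mathbf v\|^2\le4n\ell$. Taking expectations proves the first claim.

For the second, note that $-\mathbf v^\top\mathbf\Delta\mathbf v\le\mathbf v^\top\mathbf G\mathbf v\le\ell$. Rosenthal's inequality in a Hilbert space (Pinelis, 1994) gives
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^{2M}\le C_M\Big[\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^M+\sum_i\mathbb E\|\xi_i\|^{2M}\Big]\le C_M'(n\ell)^M.\qquad∎$$

### C.2 Source Leverage under the Target

The next lemma is the main step. It says that deleting a set of small target mass can damage only a few directions, and that each damaged direction adds at most one to the average leverage of the remaining points.

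**Lemma C.3** (Leverage transfer). *Let $B,t,L>0$ with $L\ge\mathcal N_\infty(Bt)$.*

*(a) $\mathbb E_Q[\ell_t\mathbf 1\{\rho\le B\}]\le B\,\mathcal N(Bt)$.*

*(b) $\mathbb E_Q[\ell_t\mathbf 1\{\rho\le B,\ \ell_t>4BL\}]\le4BL\,m(B)$, and $Q(\ell_t>4BL)\le2m(B)$.*

*(c) If $L\,m(B)\le1/2$, then $\mathbf H+Bt\preceq2B(\mathbf G+t)$. In particular, $\ell_t\le2BL$ holds $Q$-almost surely.*

*Proof.* Put $\mu=Bt$ and $\mathbf H_1=\mathbb E_Q[\phi\phi^\top\mathbf 1\{\rho\le B\}]$. Since $\mathbf H_1\preceq B\mathbf G$,
$$\ell_t\le B\,\phi^\top(\mathbf H_1+\mu)^{-1}\phi.\tag{4}$$
The left side of (a) is therefore at most $B\operatorname{tr}(\mathbf H_1(\mathbf H_1+\mu)^{-1})$. This is at most $B\mathcal N(\mu)$ because $\mathbf H_1\preceq\mathbf H$.

Let $\mathbf u=(\mathbf H+\mu)^{-1/2}\phi$ and $\mathbf W=\mathbb E_Q[\mathbf u\mathbf u^\top\mathbf 1\{\rho>B\}]$. Then $\|\mathbf u\|^2\le L$ almost surely under $Q$, so $\operatorname{tr}\mathbf W\le L\,m(B)$. Also,
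$$\mathbf I-\mathbf W=(\mathbf H+\mu)^{-1/2}(\mathbf H_1+\mu)(\mathbf H+\mu)^{-1/2}\succeq\mathbb E_Q[\mathbf u\mathbf u^\top\mathbf 1\{\rho\le B\}].\tag{5}$$
In particular, $\mathbf I-\mathbf W$ is invertible. Let $(\beta_i,\mathbf v_i)$ be the eigenpairs of $\mathbf W$ with $\beta_i>1/2$. There are at most $2L\,m(B)$ of them. By (4),
$$\frac{\ell_t}B\le\mathbf u^\top(\mathbf I-\mathbf W)^{-1}\mathbf u\le2L+\sum_i\frac{\langle\mathbf v_i,\mathbf u\rangle^2}{1-\beta_i}.$$
By (5), each summand has $Q$-integral at most one over $\{\rho\le B\}$. Hence
$$\mathbb E_Q[(\ell_t-2BL)_+\mathbf 1\{\rho\le B\}]\le2BL\,m(B).$$
When $\ell_t>4BL$ we have $\ell_t\le2(\ell_t-2BL)$, which gives the first part of (b). It implies $Q(\rho\le B,\ \ell_t>4BL)\le m(B)$, which gives the second part.

Under the condition in (c), $\mathbf W\preceq\mathbf I/2$. So $\mathbf H+\mu\preceq2(\mathbf H_1+\mu)\preceq2B(\mathbf G+t)$. ∎

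## Appendix D. Bias Error Analysis

**Lemma D.1** (Summation along the path). *If $t_k=t_02^{-k}\ge1/n$ for $0\le k\le K$, then*
$$\sum_{k=0}^Kt_k^{-1}\,\mathbb E\|b_{t_k}\|_P^2\le16.$$

*Proof.* Draw one more point $x_{n+1}\sim P$ and let $\mathbf S=\sum_{i\le n+1}\phi_i\phi_i^\top$. The Sherman–Morrison formula gives
$$(n\hat{\mathbf G}+nt)^{-1}\phi_{n+1}=\big(1+\hat\ell_t(x_{n+1})/n\big)(\mathbf S+nt)^{-1}\phi_{n+1}.$$
The scalar factor is at most $2$ for $t\ge1/n$. So $|b_t(x_{n+1})|\le2nt\,|\phi_{n+1}^\top(\mathbf S+nt)^{-1}\mathbf w^*|$. By exchangeability of the $n+1$ points,
$$t^{-1}\mathbb E\|b_t\|_P^2\le4\,\mathbb E\big\langle\mathbf w^*,\,nt\,\mathbf S(\mathbf S+nt)^{-2}\mathbf w^*\big\rangle.$$
For every eigenvalue $s>0$ of $\mathbf S$,
$$\sum_k\frac{nt_ks}{(s+nt_k)^2}\le\sum_k\min\Big\{\frac{nt_k}s,\frac s{nt_k}\Big\}\le4.\tag{6}$$
Summing over $k$ completes the proof. ∎

**Lemma D.2** (Bias error). *Under (3), $\mathrm{Bias}\le18\lambda$.*

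*Proof.* On $\{\rho\le B_J\}$, the condition $k\ge j(x)$ implies $\rho(x)\le B_k$. By Lemma D.1, this set contributes at most
$$\sum_k\mathbb E\,\mathbb E_Q[b_{t_k}^2\mathbf 1\{\rho\le B_k\}]\le\sum_k\frac\lambda{t_k}\mathbb E\|b_{t_k}\|_P^2\le16\lambda.$$
On the complement, $j(x)=J$. The Cauchy–Schwarz inequality gives $b_t^2\le t\hat\ell_t$, and $t\hat\ell_t$ is nondecreasing in $t$. By Lemmas C.2 and C.3(c),
$$\mathbb E\max_{k\ge J}b_{t_k}^2\le2t_J\ell_{t_J}\le4\lambda D_\infty .$$
The complement has $Q$-mass at most $1/(2D_\infty)$, so it contributes at most $2\lambda$. ∎

## Appendix E. Proofs of the Results in the Main Text

### E.1 Proof of Theorem 3.1

Replace $\lambda$ by $\max\{\lambda,D_{\rm eff}/n\}$. This preserves admissibility and, since $\sigma\ge1$, the order of the claimed bound. We may assume $\lambda\le1$, because the risk is at most $4$. Then $B_0\le1$ and $B_K=n\lambda\ge B_\star$.

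Let $J$ be the least index with $B_J\ge B_\star$. Condition (3) holds, so $\mathrm{Bias}\le18\lambda$. By Lemma C.1 and $\hat\ell_t\le1/t$,
$$\mathrm{Noise}\le\frac4n\sum_k\frac{\sigma^2}{nt_k}\le\frac{8\sigma^2}n\le\frac{16\sigma^2D_{\rm eff}}n.$$

By Lemma C.2, $\mathrm{Width}\le\frac{4\sigma^2\log n}n\,\mathbb E_Q\ell_{t_{j(x)}}(x)$. We split the last expectation and apply Lemmas C.3 and B.1.

- The set $\{\rho\le B_0\}$ contributes at most $B_0D\le2D_{\rm eff}$, by (a).
- The set $\{\rho>B_J\}$ contributes at most $2B_JD_\infty m(B_J)\le B_J\le\max\{1,2B_\star\}\le2D_{\rm eff}$, by (c).
- For $1\le j\le J$, the set $\{B_{j-1}<\rho\le B_j\}$ contributes at most $B_jD$, by (a). By (b), it also contributes at most
$$4B_jD_\infty\big(m(B_{j-1})-m(B_j)\big)+4B_jD_\infty m(B_j)=4B_jD_\infty m(B_{j-1}).$$

The smaller of the two bounds in the last item is at most
$$16\int_{B_{j-1}/2}^{B_{j-1}}\min\{D,D_\infty m(B)\}\,dB.$$
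These intervals do not overlap and lie in $[0,B_\star]$. Hence $\mathbb E_Q\ell_{t_{j(x)}}(x)\le20D_{\rm eff}$, and Lemma B.2 completes the proof. ∎

### E.2 Proof of Theorem 3.2

Put $q=1/(2D_\infty)$ and $\rho_i=\rho^*(iq)$. We have $Q(\rho\ge\rho_i)\ge iq$, and $Q$ is nonatomic. So we can successively choose disjoint sets $A_1,\dots,A_D$ with $Q(A_i)=q$ and $\rho\ge\rho_i$ on $A_i$. Then $P(A_i)\le q/\rho_i$.

Define $\phi=\sqrt{\lambda/q}\,\sum_i\mathbf 1_{A_i}\mathbf e_i$. Then $\|\phi\|\le1$ and $\mathbf H=\lambda\mathbf I_D$, and for all $\mu>0$,
$$\mathcal N(\mu)=\frac{D\lambda}{\lambda+\mu},\qquad\mathcal N_\infty(\mu)=\frac{2D_\infty\lambda}{\lambda+\mu}.\tag{7}$$
So the triple is admissible.

We use Assouad's argument. Let $\eta=\min\{\sigma^2/(4n),\lambda/D_{\rm eff}\}$, and draw $w_i^*=\pm\sqrt{\eta\rho_i/\lambda}$ with independent uniform signs. Then $\|\mathbf w^*\|\le1$. Two sample distributions that differ only in sign $i$ have Kullback–Leibler divergence
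$$nP(A_i)\,\frac{2\eta\rho_i}{q\sigma^2}\le\frac12 .$$
By Pinsker's inequality, any guess of this sign errs with probability at least $1/4$.

Guess the sign from the $Q$-average of $\tilde f$ on $A_i$. By Jensen's inequality, a wrong guess forces $\int_{A_i}(\tilde f-f^*)^2dQ\ge\eta\rho_i$. The average risk is therefore at least $\eta D_{\rm eff}/4$. ∎

### E.3 Proof of Theorem 3.3

Constants in this proof depend on $r$ and $a$. Here $B_k=V2^k$. Write $m_k=m(B_k)$. The moment condition gives
$$m_k\le2^{-kr},\qquad\sum_{k\ge0}2^{kr}m_k\le\frac{\mathbb E_Q(\rho/V)^r}{1-2^{-r}}\lesssim1.\tag{8}$$
By the choice of $K$, we have $t_K\ge\sigma^2/n\ge1/n$ and $2^{Kr}\ge2D_r^r\ge2D_\infty$. So (3) holds with $J=K$, and $\mathrm{Bias}\le18\lambda$. Since $2^{j(x)}\le\max\{1,2\rho(x)/V\}$, we also have $\mathrm{Width}\le(1+2^r)\lambda$.

It remains to bound the noise. Put $h_k=\ell_{t_k}/(V2^K)$, so that $\sigma^2\ell_{t_k}/n\le\lambda h_k$. For an integer $M\ge1$, we have $e^{-z/2}\le\min\{1,C_Mz^{-M}\}$. Applying each of these two bounds in Lemma C.1 and then using Lemma C.2 gives
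$$\mathbb E(|\zeta_{t_k}|-\omega_k)_+^2\le C'_M\,\lambda h_k\min\{1,2^{-kr}h_k\}^M.$$
On $\{\rho>B_K\}$ only $k=K$ occurs, and $h_K\le2D_\infty$ by Lemma C.3(c). This set contributes $O(\lambda)$. It therefore suffices to prove, for some $M$ depending only on $r$ and $a$, that
$$\sum_{k=0}^KT_k\lesssim1,\qquad\text{where }T_k:=\mathbb E_Q\big[h_k\min\{1,2^{-kr}h_k\}^M\,\mathbf 1\{\rho\le B_k\}\big].$$
Apply Lemma C.3(b) with $t=t_k$ and $B=B_j$, where $j\le k$. For every positive $c\ge2^{j-K}\mathcal N_\infty(\lambda2^{j-k})$, it gives
$$\mathbb E_Q[h_k\mathbf 1\{\rho\le B_j,\ h_k>4c\}]\le4c\,m_j,\qquad Q(h_k>4c)\le2m_j.\tag{9}$$

**Case $r\le1$.** Put $\delta=2^{-(1-a)}$ and $M=\lceil2/(1-a)\rceil$, so that $\delta^{M+1}\le1/4$. By (2) and $D_\infty\le2^{Kr}$,
$$2^{j-K}\mathcal N_\infty(\lambda2^{j-k})\le2^{k-K+Kr}\delta^{k-j}\le2^{kr}\delta^{k-j}.$$
So (9) holds with $c=2^{kr}\delta^{k-j}$. Split the range of $2^{-kr}h_k$ at the points $4\delta^k,4\delta^{k-1},\dots,4$. Use the first bound of (9) above $4$, and the second bound on the intermediate ranges. This gives
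$$T_k\le2^{kr}\Big[4m_k+\sum_{j=0}^{k-1}2m_j(4\delta^{k-j-1})^{M+1}+(4\delta^k)^{M+1}\Big]\lesssim2^{kr}\Big[4^{-k}+\sum_{j=0}^k4^{j-k}m_j\Big].$$
Since $2^r\le2$, summing over $k$ gives $\sum_kT_k\lesssim1+\sum_j2^{jr}m_j$, which is bounded by (8).

**Case $r>1$.** Put $M=\lceil2/(r-1)\rceil$ and $z_k=2^{k-K}D$. By Lemma C.3(a),
$$T_k\le\mathbb E_Q[h_k\mathbf 1\{\rho\le B_k\}]\le z_k .$$
So the indices with $z_k\le1$ contribute at most $2$.

For the other indices, use (9) with $j=k$ and $c=2^{k-K}D_\infty$. Since $2^{Kr}\ge D^{r-1}D_\infty$, we have $2^{-kr}c\le z_k^{1-r}\le1$. Splitting at $h_k=4c$ gives
$$T_k\le4c\,m_k+z_k(4z_k^{1-r})^M\le4\cdot2^{kr}m_k+4^M/z_k.$$
The first terms have a bounded sum by (8), and the second terms form a geometric series. Lemma B.2 completes the proof. ∎

### E.4 Proofs of Corollaries 3.4 and 3.5

*Proof of Corollary 3.4.* Let $\Psi(u)=u+\sum_j\min\{\mu_j,u\}$. Almost surely under $Q$,
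$$\phi^\top(\mathbf H+u)^{-1}\phi=\sum_j\frac{\mu_j\psi_j^2}{\mu_j+u}\le\frac{c_1^2\Psi(u)}u.\tag{10}$$
The function $\Psi$ is concave with right derivative $d(u)$, and regularity gives $\Psi(u)\le(2+c_0)\,u\,d(u)$. Hence $(\log\Psi)'(u)\ge1/((2+c_0)u)$ almost everywhere. Integrating gives $\Psi(\lambda_0/B)\le B^{-1/(2+c_0)}\Psi(\lambda_0)$ for $B\ge1$. Consequently,
$$\mathcal N_\infty(\lambda_0/B)\le B^aD_\infty,\qquad a=\frac{1+c_0}{2+c_0},\qquad D_\infty=\lceil c_1^2(2+c_0)\rceil\,d(\lambda_0).$$
The same inequality holds with any $\lambda\ge\lambda_0$ in place of $\lambda_0$ on the left. Apply Theorem 3.3 with $r=1$, $D=D_\infty$ and $\lambda=\lambda_0+4\sigma^2VD_\infty/n$. ∎

*Proof of Corollary 3.5.* For $u\le1$, the triple $(u,\lceil u^{-p}\rceil,2u^{-a})$ is admissible and has $D_r\asymp u^{-\nu}$. It satisfies (2) when $a<1$. For claim 2, take $u=\lambda_n$ and apply Theorem 3.3 with $\lambda=C\lambda_n$ for a large constant $C$. For claim 3, take $u=\lambda_n(\log n)^{1/(1+\nu)}$ and apply Theorem 3.1 with (1). If this $u$ exceeds one, the claim is trivial.

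For claim 1, let $\lambda=\lambda_n$ and $D_\infty=\lambda^{-a}/2$, which is at least one for small $\lambda$. Let $D=1$ if $r\le1$, and $D=\max\{1,\lfloor\lambda^{-p}/2\rfloor\}$ otherwise. Put $s=D/D_\infty\le1$ and $B=V(2s)^{-1/r}\ge1$.

Let $Q$ be uniform on $[0,1]$. Let $P$ have density $1/B$ on $[0,s]$ and density $1$ on $(s,1]$, with its remaining mass at one extra point. Then $\mathbb E_Q\rho^r\le V^r/2+1\le V^r$, and $D_{\rm eff}=DB\asymp V\lambda^{-\nu}$.

For $b\in[0,1]$ we have $\lambda/(\lambda+\mu)\le(\lambda/\mu)^b$. By (7), the instance built in Theorem 3.2 therefore belongs to $\mathcal C$. Since $\sigma^2D_{\rm eff}/n\asymp\lambda$, that theorem proves the claim. ∎

### E.5 Proof of Theorem 4.1

Put $\varepsilon=n^{-1/(1+p+p^2)}$, and note that $\varepsilon^{-p(1+p)}/n=\varepsilon$.

**Lower Bound.** Let $Q$ be uniform on $[0,1)$. Let $h_{l,i}$, for $l\ge0$ and $0\le i<2^l$, be the orthonormal Haar functions. Take $\phi$ to have coordinates $\sqrt c$ and $\sqrt c\,2^{-\alpha l}h_{l,i}$. Since $\sum_ih_{l,i}^2=2^l$ and $\alpha>1/2$, we can choose $c=c(\alpha)$ so that $\|\phi\|=1$.

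The operator $\mathbf H$ is diagonal, with $\mu_j\asymp j^{-2\alpha}$. The Haar functions of each level span the same space as the Walsh functions of that level. So the eigenfunctions can be chosen with values in $\{-1,1\}$.

Choose $l\ge1$ with $\delta:=2^{-l}\asymp\varepsilon^p$. Let $P$ have density $\delta$ on $[0,\delta)$ and $1+\delta$ elsewhere. Then $\mathbb E_P\rho^2\le2$ and $\mathbf G\preceq2\mathbf H$.

Let $\mathbf w^*$ be the coordinate vector of $h_{l,0}$, which is supported on $[0,\delta)$. It is an eigenvector of $\mathbf H$ with eigenvalue $\mu=c\delta^{2\alpha}\asymp\varepsilon$, and $\langle\mathbf w^*,\mathbf G\mathbf w^*\rangle=\delta\mu$. Put $\tau=4\delta\mu\asymp\varepsilon^{1+p}$. For every filter,
$$\mathrm{Risk}(\hat f_F)=\mathbb E\big\|\mathbf H^{1/2}(\mathbf I-F(\hat{\mathbf G}))\mathbf w^*\big\|^2+\frac1n\,\mathbb E\operatorname{tr}\big(\mathbf H\hat{\mathbf G}^\dagger F(\hat{\mathbf G})^2\big).$$

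Suppose first that $F(\tau)\le1/2$. Then $F(s)\le1/2+s/\tau$ for all $s$, so $\mathbb E\langle\mathbf w^*,F(\hat{\mathbf G})\mathbf w^*\rangle\le3/4$. By Jensen's inequality, the first term is at least
$$\mu\,\mathbb E\big\langle\mathbf w^*,(\mathbf I-F(\hat{\mathbf G}))\mathbf w^*\big\rangle^2\ge\mu/16\asymp\varepsilon.$$

Suppose instead that $F(\tau)>1/2$. We have $\|\mathbf G\|\ge c$ and $n\tau\asymp\varepsilon^{-p^2}$. So for large $n$, the event of Lemma B.3 has probability at least $1/2$. On this event, every unit eigenvector $\mathbf v$ of $\hat{\mathbf G}$ with eigenvalue $s\ge\tau$ satisfies
$$2\,\mathbf v^\top\mathbf H\mathbf v\ge\mathbf v^\top\mathbf G\mathbf v\ge\tfrac23(s+\tau)-\tau\ge s/3.$$
Each such eigenvector contributes at least $1/24$ to the trace.

To count them, consider the coordinates whose Haar functions are supported in $[1/2,1)$ and whose eigenvalues in $\mathbf H$ are at least $3\tau$. They span a space of dimension $\gtrsim\tau^{-p}$. On its unit vectors, the quadratic form of $\mathbf G$ is at least $3\tau$, so that of $\hat{\mathbf G}$ is at least $\tau$. By the min-max principle, $\hat{\mathbf G}$ has $\gtrsim\tau^{-p}$ eigenvalues of size at least $\tau$. The second term is therefore $\gtrsim\tau^{-p}/n\asymp\varepsilon$.

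**Upper Bound.** The identity in (10) gives a constant $A$ such that $\mathcal N_\infty(u)\le Au^{-p}$ for all $u>0$. Take $B=4A\varepsilon^{-p}$ and $t=\varepsilon/B$. For large $n$, $t\ge1/n$.

Since $m(B)\le2/B$, Lemma C.3(c) gives $\mathbf H\preceq2B\mathbf G+\varepsilon$. Together with Lemma D.1 and $\|t(\hat{\mathbf G}+t)^{-1}\mathbf w^*\|\le1$, this yields $\mathbb E\|b_t\|_Q^2\le33\varepsilon$.

For every $z>0$, Lemma C.3(b) with threshold $z$ gives
$$Q\big(\ell_t>4At^{-p}z^{1-p}\big)\le4/z.$$
Since $0<p<1$, integrating this tail gives $\mathbb E_Q\ell_t\lesssim t^{-p}$. By Lemmas C.1 and C.2, $\mathbb E\|\zeta_t\|_Q^2\lesssim t^{-p}/n\asymp\varepsilon$. ∎

### E.6 Proofs of Examples 4.2 and 4.3

*Proof of Example 4.2.* We have $\rho(0)\le1$ and $\rho(k)=2^k$, so $\mathbb E_Q\rho\le1+\sum_kk^{-2}\le3$. Let $k\ge1$ be the least index with $P(k)\le1/(4n)$. Then $P(k)\ge1/(64n)$ and $k\lesssim\log n$.

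The sample distributions under $\mathbf w^*=\pm\mathbf e_k$ have divergence $2nP(k)\le1/2$. As in Section E.2, the average risk is at least
$$\frac{Q(k)}4=\frac{\sqrt{P(k)}}{4k}\gtrsim\frac1{\sqrt n\log n}.\qquad∎$$

*Proof of Example 4.3.* For $Q=P$, take $\lambda=n^{-1/2}$ and $D=D_\infty=\lceil\sqrt n\rceil$. For a point mass, take $\lambda=d/n$ and $D=D_\infty=1$, so that $D_{\rm eff}=d$.

Let $\mathbb E_0$ denote expectation under $f^*=0$. By assumption, some point $i$ has $\mathbb E_0\tilde f(i)^2\le n^{-1/3}$. Let $\mathbf w^*=\theta\mathbf e_i$ with $\theta^2=d\log n/(24n)$, which is at most one for large $n$. The likelihood ratio of the sample against $f^*=0$ has second moment
$$\Big(1+\frac{e^{\theta^2}-1}d\Big)^n\le e^{2n\theta^2/d}=n^{1/12}.$$
By the Cauchy–Schwarz inequality, $(\mathbb E_{\mathbf w^*}\tilde f(i))^2\le n^{-1/4}\le\theta^2/4$ for large $n$. The risk under the point mass at $i$ is therefore at least $\theta^2/4$. ∎
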